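# The Resolution Limit of Robust M-Estimation for Clusters with Bounded Centroid Variations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far apart clusters must be for a radial M-estimation cost to have exactly one mode per cluster. The clusters lie in balls of radius $\tau$ in $\mathbb R^d$, and one weight function must serve for any number of clusters, of any sizes and shapes. Without noise, and among non-increasing weights, we prove that the smallest possible distance between centers is $(3-2/d)\sqrt{2+2/d}\,\tau$ for every $d\ge11$. One explicit weight approaches this value in all these dimensions. For $2\le d\le10$, our upper and lower bounds differ by at most 4.1%. As $d\to\infty$, the limit tends to $3\sqrt2\,\tau$, even if non-monotone non-negative weights are allowed. It thus exceeds the distance $4\tau$ above which a pairwise test recovers the clusters. We then add Gaussian noise of variance $\sigma^2$ and let $d\to\infty$, with a subexponential number of measurements. For $\tau=0$ and non-increasing weights that must serve all cluster sizes, the sharp separation for having one mode in each cluster and none elsewhere is $\sigma\sqrt{2d}$.

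## I. Introduction

Sensors that cluster their measurements seldom know how many clusters there are. One way around this difficulty is to estimate each centroid by robust M-estimation, with the other clusters treated as outliers. The estimates are fixed points of a weighted average, as in the Mean-Shift algorithm [3], and their number estimates the number of clusters. For the answer to be independent of initialization, the cost function should have one local minimum per cluster and no other.

Pastor, Dupraz and Socheleau [1] built the algorithm CENTREx on this principle, using the p-value of a Wald test as the weight. They showed that a Gaussian centroid is the only fixed point in its neighborhood when the sample size and the distances between centroids tend to infinity. This result was extended to heteroscedastic noise in [2], still at infinite separation. The conclusion of [1] proposes a wider model, in the spirit of [4], in which the centroid of each cluster varies by at most $\tau$ in norm. The objective of this paper is to determine how far the infinite separation can be reduced in that model, over all choices of the weight.

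The finite guarantees that we know of concern particular kernels. For Gaussian clusters, [5] and [6] work at a separation of order $\sigma\sqrt d$. Sums of Gaussian kernels can have more modes than terms, as shown by Duistermaat's triangle [7] and by regular simplices [8]. Recently, Nguyen [9] gave conditions under which a Gaussian mixture has exactly one mode per component. They involve the mixing proportions and a squared separation above $2(\nu+1)$ bandwidths squared, where $\nu$ can be as large as $\min(d,K-1)$ for $K$ components. A condition of Bozorgnia for Gaussian smoothing of separated classes, as reported in [9, Sec. 3.2], grows with $K$. Kernels have been optimized in [10], but for the asymptotic error in locating a mode.

In what follows, we construct a weight whose guarantee in the noiseless model is bounded independently of the dimension, the number of clusters and their proportions. A separation of $3\sqrt2\,\tau$ always suffices, whereas the Gaussian kernel needs at least $\sqrt{d+1}\,\tau$. For $d\ge11$, we prove that no non-increasing weight needs less separation than ours. This class contains the p-value of every test that thresholds a distance. As $d\to\infty$, non-monotone weights bring no gain either. The obstruction is a conflict between two requirements. A weight that decays quickly splits some cluster, and a weight that decays slowly creates a mode between several clusters.

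The paper is organized as follows. Section II gives the model. Section III proves the lower bound and analyzes the optimal weight. Section IV treats Gaussian noise, and Section V concludes. Technical lemmas are stated and proved in the appendices.

## II. Signal model

Consider measurements $Y_n=\Theta_n+\sigma X_n\in\mathbb R^d$, $n=1,\dots,N$, where the $X_n$ are independent with law $\mathcal N(0,I_d)$. The indices are divided into $K$ non-empty clusters with centers $\theta_1,\dots,\theta_K$, and
$$\|\Theta_n-\theta_k\|\le\tau\quad\text{when $n$ belongs to cluster $k$.}$$
The $\Theta_n$ are otherwise arbitrary. If they are random and independent of the noise, we condition on them. The *separation* is $\min_{k\ne l}\|\theta_k-\theta_l\|$, which is infinite if $K=1$.

Each observed value $y_n$ carries a mass $\alpha_n>0$. Unit masses describe an ordinary sample. Other masses describe repeated values or asymptotic proportions.

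A *weight* is a bounded Borel function $w:[0,\infty)\to[0,\infty)$ that is differentiable almost everywhere (a.e.) and is not zero a.e. Its argument is a distance, whereas [1] uses a squared distance. The score is $\psi(r)=rw(r)$ and the loss is $\rho(r)=\int_0^r\psi$. The cost and the fixed-point map are
$$J(x)=\sum_n\alpha_n\,\rho(\|y_n-x\|),\qquad h(x)=\frac{\sum_n\alpha_nw(\|y_n-x\|)\,y_n}{\sum_n\alpha_nw(\|y_n-x\|)}.$$
A *mode* is a local minimizer $x$ of $J$ with $J(x)<\sup J$. The last condition discards the flat region that a compactly supported weight creates far from the data.

We use a strong notion of success for the positive results and a weak one for the noiseless lower bound.

- A weight *resolves* a data set if $J$ has exactly one mode in the convex hull of each cluster and no other mode.
- A weight *counts at separation* $\Delta$ if $J$ has exactly $K$ modes for every noiseless data set with separation at least $\Delta$.

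For $\tau>0$, let $\Delta_d$ be the infimum of the ratios $\Delta/\tau$ at which some non-increasing weight counts in $\mathbb R^d$. Let $\Delta_d^{\rm all}\le\Delta_d$ be the same infimum over all weights. The weight may depend on $d$, $\tau$ and $\Delta$.

## III. Theoretical framework

Throughout this section, $\sigma=0$. We set
$$c_d=\Big(3-\frac2d\Big)\sqrt{2+\frac2d},\qquad b_d=\Big(1+\frac{2}{1+\sqrt{2/d}}\Big)\sqrt{2+\frac2d}.$$
Both sequences tend to $3\sqrt2$. The sequence $c_d$ increases, because $(3-2x)^2(1+x)$ decreases on $[0,1]$.

### A. Modes and decay exponent

Projecting $x$ onto a closed convex set that contains the data increases no distance $\|y_n-x\|$, and therefore does not increase $J$. Consequently, $J$ has a global minimizer in the convex hull of the data, and a local minimizer of $J$ on this hull is a local minimizer on $\mathbb R^d$. Every global minimizer is a mode, since $J(y_1)<\sup J$.

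Where $w$ is positive and differentiable, define its *decay exponent* by
$$a(r)=-\,r\,w'(r)/w(r).$$
If $w$ is differentiable at $r=\|y\|>0$, then, as $x\to0$,
$$\rho(\|y-x\|)=\rho(r)-w(r)\,y\cdot x+\frac12\Big(w(r)\|x\|^2+\frac{w'(r)}r(y\cdot x)^2\Big)+o(\|x\|^2).\tag{1}$$

Place unit masses at the vertices $ru_0,\dots,ru_m$ of a regular simplex in $\mathbb R^m$, with $\|u_k\|=1$. Its edges have length $r\sqrt{2+2/m}$. Since $\sum_k u_k=0$ and $\sum_k u_ku_k^{\mathrm T}=\frac{m+1}mI_m$, (1) gives
$$J(x)-J(0)=\frac{m+1}2\,w(r)\Big(1-\frac{a(r)}m\Big)\|x\|^2+o(\|x\|^2).\tag{2}$$
The center is thus a strict local minimizer whenever $w(r)>0$ and $a(r)<m$. This is the configuration studied for the Gaussian kernel in [7], [8].

### B. Lower bound on the separation

The next proposition shows that a weight which never splits a cluster cannot avoid this central mode.

**Proposition 1.** *For every $d\ge1$, we have $\Delta_d\ge\max(4,c_d)$ and $\Delta_d^{\rm all}\ge\max(4,b_d)$. These bounds remain valid if all clusters are required to have the same total mass.*

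*Proof.* Take $\tau=1$ and suppose that $w$ counts at separation $\Delta$. Two unit masses at distance 2 can be read as one cluster. They can also be read as two clusters with centers at distance 4. Hence $\Delta>4$. This settles $d\le2$, where $c_d$ and $b_d$ are below 4.

Let $d\ge3$. Put $r_*=2-2/d$ if $w$ is non-increasing, and $r_*=2/(1+\sqrt{2/d})$ for the general bound. Every single cluster has exactly one mode. By Lemma 1 in Appendix A, there are radii $r<r_*$, arbitrarily close to $r_*$, at which $w(r)>0$ and $a(r)<d$.

For such a radius, take the simplex of (2) with $m=d$. Regard the vertex $ru_k$ as a cluster with center $(1+r)u_k$. There are $K=d+1$ clusters, with separation $(1+r)\sqrt{2+2/d}$, and the origin is a mode.

The set of modes is invariant under the permutations of the vertices. Every point other than the origin has at least $d+1$ images, because its barycentric coordinates are not all equal. The number of modes is therefore either 1 or at least $d+2$, so it differs from $K$. It follows that $\Delta>(1+r)\sqrt{2+2/d}$, and we let $r\to r_*$. ∎

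Two familiar weights are far from this bound.

The flat weight $\mathbf 1\{r<R\}$ is the small-noise limit of the Marcum p-value weight with tolerance $R$ from the appendices of [1]. It needs $R\ge2\tau$ by Lemma 1(i). Two equal masses at a distance strictly between $R$ and $2R$ have three modes, namely the two points and their midpoint. The flat weight therefore needs $\Delta\ge2R+2\tau\ge6\tau$.

The Gaussian weight with bandwidth $b$ has $a(r)=r^2/b^2$. Lemma 1(ii) forces $b^2\ge\tau^2/2$, and (2) applies to every $r<b\sqrt d$. This weight therefore needs $\Delta\ge\sqrt{d+1}\,\tau$.

### C. An optimal weight function

Lemma 1 suggests a weight whose exponent equals the largest allowed value $2/(2-r)$ near $r=2$. Define $w_\star(r)=\psi_\star(r)/r$, with $w_\star(0)=1$, by
$$\psi_\star(r)=\begin{cases}r,&0\le r\le\frac12,\\[2pt] \frac4{3\sqrt3}\big(r(2-r)\big)^{3/2},&\frac12\le r\le\frac32,\\[2pt] (2-r)_+,&r\ge\frac32.\end{cases}\tag{3}$$
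The linear rise and descent are those of Hampel's redescending scores [11]. They are joined here by an arc chosen so that $w_\star$ is $C^1$ on $[0,2)$ and has exponent
$$a(r)=0\ \text{ on }[0,\tfrac12],\qquad a(r)=\frac{2r-1}{2-r}\ \text{ on }[\tfrac12,\tfrac32],\qquad a(r)=\frac2{2-r}\ \text{ on }[\tfrac32,2).\tag{4}$$

Thus $w_\star$ is non-increasing, and $a$ is non-decreasing with $a(1)=1$. The function $\kappa(r)=a(r)/r^2$, with $\kappa(0)=0$, is also non-decreasing. Indeed, it is the product of the increasing functions $(2r-1)/r^2$ and $1/(2-r)$ on $[\frac12,1]$, and of $(2r-1)/r$ and $1/(r(2-r))$ on $[1,\frac32]$. On $[\frac32,2)$, the function $r^2(2-r)$ decreases.

### D. Fixed points analysis

Put $\bar c_1=4$ and $\bar c_d=c_{\max(d,11)}$ for $d\ge2$.

**Proposition 2.** *Suppose that every measurement is at distance less than $\lambda$ from the center of its cluster, and that the separation exceeds $\bar c_d\lambda$. Then $w_\star(\cdot/\lambda)$ resolves the data set, whatever $K$, $N$ and the masses.*

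*Proof.* Take $\lambda=1$. Call a measurement *active* at $x$ if its distance to $x$ is less than 2, and call a cluster active if it contains such a measurement. Translate $x$ to the origin and write $r_n=\|y_n\|$. Let $\mathbb E$ denote the average over the active measurements, with probabilities proportional to $\alpha_nw_\star(r_n)$.

At a mode, some measurement is active, and the inactive terms of $J$ take their maximal value. The mode is therefore also a local minimizer of the sum of the active terms, which is $C^2$ nearby. By (1),
$$\mathbb E[y]=0\qquad\text{and}\qquad M:=\mathbb E\big[\kappa(r)\,yy^{\mathrm T}\big]\preceq I_d.\tag{5}$$

*Step 1: each cluster has exactly one mode.* In the open unit ball around $\theta_k$, the active measurements are exactly those of cluster $k$, because the separation exceeds 4. Choose a smaller concentric closed ball that contains this cluster in its interior. The $C^1$ map $h$ sends this ball into its interior, so $x-h(x)$ has Brouwer degree 1.

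At a fixed point, the Jacobian of $x-h(x)$ is $I_d-M$, which is a positive multiple of the Hessian of $J$. Lemma 2 in Appendix B gives $\operatorname{tr}M=\mathbb E[a(r)]<1$. Every fixed point is thus a non-degenerate local minimizer, of index $+1$, and so there is exactly one. It lies in the convex hull of the cluster.

By (5), a mode with only one active cluster lies in the hull of that cluster. It remains to show that (5) is impossible when at least two clusters are active.

Assume this situation, and put $t_k=\|\theta_k\|-1$ for each active cluster. Then $t_k<2$. Moreover $t_k>0$, since an active measurement of another cluster is at distance more than 3 from $\theta_k$. Every point of the open unit ball around $\theta_k$ has norm greater than $t_k$.

Lemma 3 in Appendix C rules out $t_k\le1$. We may therefore assume that $1<t_k<2$ for all active clusters. If $d=1$, then $M=\mathbb E[a(r)]>1$, which contradicts (5). Let $d\ge2$.

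*Step 2: consequences of stability.* We use a trace bound and a bound that compares one cluster with the rest. Analogous bounds for the Gaussian kernel appear in [9, Sec. 2].

Let $p_k>0$ be the probability of the active cluster $k$ under $\mathbb E$, and let $\bar y_k$ be its conditional mean. Then $\|\bar y_k\|\ge t_k$ and $\sum_kp_k\bar y_k=0$. Set
$$a_k=a(t_k),\qquad\kappa_k=\kappa(t_k),\qquad H=\sum_l\frac{p_l}{\kappa_l},\qquad\eta_k=\frac1{H\kappa_k},$$
so that $\sum_kp_k\eta_k=1$. The monotonicity of $\kappa$ and Jensen's inequality give
$$\sum_lp_l\kappa_l\,\bar y_l\bar y_l^{\mathrm T}\preceq M\preceq I_d.\tag{6}$$
Taking the trace yields $\sum_kp_ka_k\le d$.

Now evaluate (6) in the direction of $\bar y_k$. Apply the Cauchy–Schwarz inequality to the terms $l\ne k$, using $\sum_{l\ne k}p_l\bar y_l=-p_k\bar y_k$. This gives
$$1\ \ge\ p_k\kappa_k\|\bar y_k\|^2+\frac{p_k^2\|\bar y_k\|^2}{H-p_k/\kappa_k}=\frac{p_k\kappa_k\|\bar y_k\|^2}{1-p_k\eta_k}\ \ge\ \frac{p_ka_k}{1-p_k\eta_k}.$$
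The numbers $z_k=p_k(a_k+\eta_k)$ therefore satisfy $z_k\le1$ and $\sum_kz_k\le d+1$.

Put $P_k=1/(1+a_k)$. Both $P_k$ and $\eta_k$ decrease with $t_k$, so Chebyshev's sum inequality gives
$$S:=\sum_kz_kP_k=1+\sum_kp_k(\eta_k-1)P_k\ge1.$$
The positive probability vector $\beta_k=z_kP_k/S$ thus satisfies
$$\beta_k\le P_k\qquad\text{and}\qquad\sum_k\beta_k/P_k\le d+1.\tag{7}$$

*Step 3: consequences of separation.* Put $D=\bar c_d^{\,2}/2$. The variance inequality that underlies Blichfeldt's packing bound [12] gives
$$\sum_k\beta_k(1+t_k)^2\ \ge\ \frac12\sum_{k,l}\beta_k\beta_l\|\theta_k-\theta_l\|^2\ >\ D\Big(1-\sum_k\beta_k^2\Big)\ \ge\ D\sum_k\beta_k(1-P_k).$$
Hence $\sum_k\beta_kG_k<0$, where $G_k=1-P_k-(1+t_k)^2/D$.

On the other hand, let $\varepsilon=1/(1+\max(d,11))$. Lemma 4 in Appendix D provides $\xi>0$ such that $G_k\ge\xi\varepsilon(1-\varepsilon/P_k)$ for all $k$. By (7),
$$\sum_k\beta_kG_k\ge\xi\varepsilon\big(1-\varepsilon(d+1)\big)\ge0.$$
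This contradiction completes the proof. ∎

### E. The resolution limit

If $\Delta>\bar c_d\tau$, Proposition 2 applies with any $\lambda$ such that $\tau<\lambda<\Delta/\bar c_d$. Together with Proposition 1, this gives our main result.

**Corollary.** *In the noiseless model, $\Delta_1=4$ and*
$$\Delta_d=\Big(3-\frac2d\Big)\sqrt{2+\frac2d}\qquad\text{for every }d\ge11.$$
*For $2\le d\le10$, we have $\max(4,c_d)\le\Delta_d\le c_{11}<4.163$. Moreover,*
$$\lim_{d\to\infty}\Delta_d^{\rm all}=\lim_{d\to\infty}\Delta_d=3\sqrt2.$$

For comparison, the test $\|y_n-y_l\|\le2\tau$ decides correctly whether two measurements share a cluster as soon as the separation exceeds $4\tau$. Since $c_5^2=16.224$, no non-increasing weight reaches this threshold when $d\ge5$.

These results concern the whole set of modes. An algorithm with well-chosen starting points may never visit a spurious mode. For instance, at any separation above $4\tau$, the weight $\mathbf 1\{r\le2\tau\}$ sends each measurement to the mean of its cluster.

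## IV. Clustering in Gaussian noise

### A. Fixed dimension

Let $\sigma>0$ and $\gamma\in(0,1)$. Define $\lambda$ by $Q_{d/2}(\tau/\sigma,\lambda/\sigma)=\gamma/N$, where $Q_{d/2}$ is the Marcum function. This is the threshold of the test with tolerance $\tau$ used in [1], [4].

The Marcum function increases in its first argument. Hence, with probability at least $1-\gamma$, every measurement is at distance less than $\lambda$ from its center. On this event, $w_\star(\cdot/\lambda)$ resolves the data whenever the separation exceeds $\bar c_d\lambda$. Note that $\lambda\to\tau$ as $\sigma\to0$.

Conversely, Proposition 1 remains valid for every $\sigma$ in the infinite-sample setting of [1], where $J$ is replaced by its expectation. To see this, we use the identity [13]
$$\mathbb E[f(\|Z\|^2)Z]=\mu\,\mathbb E\big[f\big(\chi^2_{d+2}(\|\mu\|^2)\big)\big],$$
valid for $Z\sim\mathcal N(\mu,I_d)$ and bounded Borel $f$. Up to an additive constant, the expected cost is then the noiseless cost of the points $\Theta_n$ for the weight
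$$\tilde w(r)=\mathbb E\Big[w\Big(\sigma\sqrt{\chi^2_{d+2}(r^2/\sigma^2)}\Big)\Big].$$
This weight is bounded and smooth. It is non-increasing whenever $w$ is, because the non-central $\chi^2$ law increases stochastically with its parameter.

### B. High dimension

In high dimension, the noise vectors are nearly orthogonal, and enclosing them in balls is wasteful. The next proposition takes this into account. All masses equal 1.

**Proposition 3.** *Fix $\tau\ge0$, $s>0$ and $\Delta>0$, and let $d\to\infty$ with $\sigma=s/\sqrt d$.*

*(i) If $\Delta>2\tau+\sqrt{8\tau^2+2s^2}$, there is $R>0$ such that the weight $(R^2-r^2)_+$ resolves the data with probability tending to 1. This holds for every sequence of configurations with separation at least $\Delta$ and $\log N=o(d)$.*

*(ii) If $\Delta<\sqrt2\,\tau+\sqrt{8\tau^2+2s^2}$, let $(w_d)$ be any deterministic sequence of non-increasing weights. Then there is a subsequence along which one of the following statements holds with probability tending to 1:*

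- *(a) one cluster of two measurements, with $\|\Theta_1-\Theta_2\|=2\tau$, has more than one mode;*
- *(b) a fixed configuration of $K\ge3$ clusters, each with one measurement and with separation above $\Delta$, has a mode within $o(1)$ of the mean of all the measurements. This mode stays bounded away from every measurement.*

*In particular, for $\tau=0$ the two bounds meet at $\sqrt2\,s=\sigma\sqrt{2d}$.*

*Proof.* For $n\ne l$, write $Y_n-Y_l=\delta+\sqrt2\,\sigma Z$, with $\delta=\Theta_n-\Theta_l$ and $Z\sim\mathcal N(0,I_d)$. Let $e$ be a unit vector parallel to $\delta$. Then
$$\left|\frac{\|Y_n-Y_l\|^2}{\|\delta\|^2+2s^2}-1\right|\le\frac{|e\cdot Z|}{\sqrt d}+\left|\frac{\|Z\|^2}d-1\right|.\tag{8}$$
For fixed $\eta>0$, the right-hand side exceeds $\eta$ with a probability that is exponentially small in $d$.

*Proof of (i).* Put $R^2=(1+2\eta)(4\tau^2+2s^2)$. The hypothesis allows us to choose $\eta$ so small that $(1-\eta)((\Delta-2\tau)^2+2s^2)\ge2R^2$. By (8) and a union bound, with probability tending to 1, all distances within clusters are below $R$ and all distances between clusters are at least $\sqrt2R$. Lemma 5 in Appendix E then applies.

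*Proof of (ii).* Put $R^2=4\tau^2+2s^2$, and suppose that (a) holds along no subsequence. By (8), there are lengths $L_d\to R$ such that two unit masses at distance $L_d$ have a unique mode for $w_d$.

The function $\rho_d(x)+\rho_d(L_d-x)$ is then non-increasing on $[0,L_d/2]$. Otherwise, it would have a mode in $[0,L_d/2)$, and the mirror image of this mode would be a second one. Hence
$$\psi_d(x)\le\psi_d(L_d-x)\quad\text{for a.e. }x\in(0,L_d/2).$$
In particular $w_d(L_d/2)>0$, and we normalize this value to 1. Monotonicity then gives $\psi_d(r)\le\max(L_d,r)$ for all $r$, and $w_d(L_d-x)\ge x/L_d$ for a.e. $x\in(0,L_d/2)$.

By Helly's selection theorem, a subsequence of $(w_d)$ converges pointwise on $(0,\infty)$ to a non-increasing function $w$, which is positive on $(0,R)$. By dominated convergence, the losses converge locally uniformly.

Choose $r\in(s,R)$ at which $w$ is differentiable and $\sqrt2\,\tau+\sqrt{2r^2-2s^2}>\Delta$. Choose an integer $m\ge2$ larger than the exponent of $w$ at $r$. Let the $K=m+1$ points $\Theta_n$ form a regular simplex whose edge length $\ell$ satisfies
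$$\ell^2+2s^2=r^2(2+2/m).$$
Obtain the centers by moving each vertex outward by $\tau$. The separation is $\ell+\tau\sqrt{2+2/m}>\Delta$.

Identify the affine hull of the measurements isometrically with $\mathbb R^m$. By (8), this can be done so that they converge in probability to a regular simplex of circumradius $r$. By (2), the center of this simplex is a strict local minimizer of the limiting cost. Local uniform convergence then gives, with probability tending to 1, a mode within $o(1)$ of this center. By the projection argument of Section III-A, it is also a mode in $\mathbb R^d$. Its distance to each measurement tends to $r$. ∎

Part (ii) uses very small clusters. It limits weights that must work for all cluster sizes, such as the parameter-free Wald kernel of [1]. It does not limit weights tuned to clusters that are known to be large.

## V. Conclusion & perspectives

We have determined how far the fixed-point guarantee of [1] can be strengthened for noiseless clusters with bounded centroid variations. With the weight (3), a separation of $3\sqrt2\,\tau$ gives exactly one mode per cluster in every dimension and for every sample size. No non-negative radial weight improves this dimension-free constant. Among non-increasing weights, the weight (3) is optimal for $d=1$ and for each $d\ge11$.

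Two gaps remain. We have not determined $\Delta_d$ for $2\le d\le10$, where we conjecture that it equals $\max(4,c_d)$. In addition, the two bounds of Proposition 3 differ by $(2-\sqrt2)\tau$, so the exact high-dimensional threshold is open when both $\tau$ and $s$ are positive.

## Appendices

### A. Decay of a weight that splits no cluster

**Lemma 1.** *Suppose that every data set contained in a closed unit ball of $\mathbb R^d$ has exactly one mode. Then:*

*(i) every open subinterval of $(0,2)$ contains a set of positive measure on which $w>0$;*

*(ii) if $w$ is non-increasing, then $a(r)\le2/(2-r)$ for a.e. $r\in(0,2)$;*

*(iii) if $d\ge2$, then $a(r)\le2r^2/(2-r)^2$ for a.e. $r\in(1,2)$ such that $w(r)>0$.*

*Proof of statement (i).* Otherwise, $\rho$ is constant near some $L\in(0,2)$. For two unit masses at distance $L$, both data points are then modes.

*Proof of statement (ii).* By (i), $w>0$ on $(0,2)$. Let $E$ be the set of $x\in(0,2)$ such that $w$ is continuous at $x$ and at $2-x$. Its complement is countable. We claim that $f(x)=\psi(x)/\psi(2-x)$ is non-decreasing on $E$.

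If not, there are $x_1<x_2$ in $E$ and a rational number $\mu$ with $f(x_1)>\mu>f(x_2)$. Place masses 1 and $\mu$ at the ends of a segment $[0,2]$. Along this segment, $J'(x_1)>0>J'(x_2)$. Minimizing $J$ over $[0,x_1]$ and over $[x_2,2]$ then gives two modes, which is a contradiction.

It follows that $\psi(x)/(2-x)=w(2-x)f(x)$ is non-decreasing on $E$. Its logarithmic derivative $(1-a(r))/r+1/(2-r)$ is therefore non-negative a.e., which is (ii).

*Proof of statement (iii).* Take $r\in(1,2)$ such that $w(r)>0$ and $w$ is differentiable at $r$ and at $v=1-r/2$. Put $g=3r/4-1/r\in(-\frac14,1)$. On the unit circle, place a mass $\alpha$ at $(1,0)$ and masses $(1-\alpha)/2$ at $(-g,\pm\sqrt{1-g^2})$, omitting any zero mass.

For each $\alpha\in[0,1]$, the global minimizer of $J$ is unique. It therefore lies on the axis of symmetry and, by compactness, depends continuously on $\alpha$. It equals $(-g,0)$ for $\alpha=0$ and $(1,0)$ for $\alpha=1$. Hence, for some $\alpha\in(0,1)$, it equals $(r/2,0)$. This point is at distance $v$ from the first mass and at distance $r$ from the other two.

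By (1), stationarity along the axis and minimality across the axis read
$$\alpha w(v)\,v=(1-\alpha)w(r)\Big(\frac r2+g\Big),\qquad\alpha w(v)+(1-\alpha)w(r)\Big(1-a(r)\frac{1-g^2}{r^2}\Big)\ge0.$$
Since $v+r/2+g=1+g$, eliminating $\alpha w(v)$ gives $a(r)\le r^2/(v(1-g))$. Finally, $1-g=(2-r)(3r+2)/(4r)\ge2-r$. ∎

### B. A moment inequality in the unit ball

In Appendices B, C and D, the functions $a$ and $\kappa$ are those of $w_\star$.

**Lemma 2.** *If a finitely supported random vector $y$ has mean zero and lies in an open unit ball, then $\mathbb E[a(\|y\|)]<1$.*

*Proof.* It suffices to prove the non-strict inequality. Indeed, that inequality also applies to $(1+\eta)y$ for small $\eta>0$, and $a$ increases strictly wherever it is positive.

Let $\theta$ be the center of the ball, and let $c=\|\theta\|<1$. Define $\tilde r\ge0$ by $\tilde r^2=1-c^2+2y\cdot\theta$. Then
$$\|y\|\le\tilde r,\qquad1-c\le\tilde r\le1+c,\qquad\mathbb E[\tilde r^2]=1-c^2.$$
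Since $a$ is non-decreasing, it is enough to show that $\mathbb E[a(\tilde r)]\le1$.

Suppose that $c\le\frac12$. On $[1-c,1+c]$, we have $a(r)=3/(2-r)-2$ and
$$\frac12+\frac{r^2}{2(1-c^2)}-\frac1{2-r}=\frac{r\,(c^2-(r-1)^2)}{2(1-c^2)(2-r)}\ge0.$$
Thus $\mathbb E[1/(2-\tilde r)]\le1$, as required.

Suppose that $c>\frac12$. Put $v=1-c$ and $\ell_v(r)=(r^2-v^2)/(2v(1-v))$. Since $\mathbb E[\ell_v(\tilde r)]=1$, it suffices to check that $a\le\ell_v$ on $[v,2-v]$. This is clear on $[v,\frac12]$. For $r\ge\frac12$, the value $\ell_v(r)$ decreases with $v\in(0,\frac12]$.

For $r\in[\frac12,\frac32]$, we have $(2r+1)(2-r)\ge2$, and so $\ell_v(r)\ge\ell_{1/2}(r)=\frac12(2r-1)(2r+1)\ge a(r)$. For $r\in[\frac32,2-v]$, we have $\ell_v(r)\ge\ell_{2-r}(r)=2/(2-r)=a(r)$. ∎

### C. Instability near a cluster

**Lemma 3.** *In the setting of Proposition 2 with $\lambda=1$, suppose that $\mathbb E[y]=0$ and that at least two clusters are active. If one of them has a center $\theta$ with $t=\|\theta\|-1\in(0,1]$, then $e^{\mathrm T}Me>1$ for $e=\theta/\|\theta\|$.*

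*Proof.* Write $z=y\cdot e$ and $g(t)=1/t-t\kappa(t)=\psi_\star'(t)/\psi_\star(t)$. We show that
$$\kappa(r)z^2-1\ge-g(t)\,z\tag{9}$$
for every active measurement, with strict inequality outside the cluster of $\theta$. Averaging (9) then proves the lemma.

In the cluster of $\theta$, we have $r\ge z>t$. Hence $\kappa(r)z-1/z\ge-g(t)$, which is (9). For a measurement of another cluster, it suffices to show that $\zeta=-z$ is positive and that
$$\Phi:=\kappa(r)\zeta-1/\zeta>g(t).$$

If $d=1$, then $|y-\theta|>3$ and $r<2$ force $\zeta=r>2-t$. Since $g$ decreases strictly and $\psi_\star$ is symmetric about 1, we get $\Phi=-g(r)>-g(2-t)=g(t)$.

Let $d\ge2$. Since $c_{11}^2=23064/1331>(1+\sqrt{10})^2$, we have $\|y-\theta\|^2>10$. Put $u=4-r^2$ and $A=5-2t-t^2$. Expanding the square gives
$$\zeta>\zeta_0:=\frac{A+u}{2(1+t)}>0.$$
The triangle inequality gives $r>2.16-t>1$. Hence
$$u<4-(2.16-t)^2<2.7\,t,$$
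where the last step holds because $t^2-1.62\,t+0.6656$ has no real root.

Next, $\kappa(r)\ge2/u+1/3$ on $[1,2)$. Indeed, on $[1,\frac32]$ we have $u\kappa(r)=3+(r-1)(2-r)/r^2\ge3\ge2+u/3$. On $[\frac32,2)$ we have $u\kappa(r)-2=2(2-r)(1+r)/r^2\ge\frac32(2-r)\ge u/3$.

Set $\mu=(3+t)/(2+2t)\ge1$. Using $4/(A+u)\le1/A+1/u$, we obtain
$$\Phi>\frac{2\zeta_0}u-\frac1{\zeta_0}+\frac{\zeta_0}3\ \ge\ 3(1-t)\,\mu\Big(\frac1u+\frac1A\Big)+\frac A{6(1+t)}.$$
The three terms are bounded as follows:

- $\mu/u\ge\mu/(2.7t)\ge\frac1{2t}-\frac16$, because $9t^2-8t+3>0$;
- $\mu/A\ge1/A\ge\frac1{4-2t}-\frac1{12}$, because $A=(4-2t)+(1-t^2)$ and $(4-2t)^2-12(1-t^2)=4(1-2t)^2\ge0$;
- $\frac A{6(1+t)}\ge\frac34(1-t)$, because $7t^2-4t+1>0$.

Since $\frac16+\frac1{12}=\frac14$, these bounds give
$$\Phi>3(1-t)\Big(\frac1{2t}+\frac1{4-2t}\Big)=\frac{3(1-t)}{t(2-t)}.$$
By (4), the right-hand side equals $g(t)$ for $t\ge\frac12$, and is at least $1/t=g(t)$ for $t\le\frac12$. ∎

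### D. A supporting inequality

**Lemma 4.** *Let $j\ge11$ be an integer. Put $\varepsilon=1/(j+1)$, $D=c_j^2/2$ and $\xi=(1+5\varepsilon)/(3-5\varepsilon)$. For $t\in[1,2)$ and $P=1/(1+a(t))$,*
$$G:=1-P-\frac{(1+t)^2}D\ \ge\ \xi\varepsilon\Big(1-\frac\varepsilon P\Big).$$

*Proof.* Regard $G$ as a function of $P\in(0,\frac12]$.

For $P\le\frac15$, (4) gives $1+t=5-2q$ with $q=1/(1-P)\le\frac54$. The second derivative of $(1+t)^2$ with respect to $P$ is $24q^4-40q^3<0$, so $G$ is convex on this range. Since $D=(3-5\varepsilon)^2/(1-\varepsilon)^3$, we have $G(\varepsilon)=0$ and $G'(\varepsilon)=\xi$. Therefore
$$G\ge\xi(P-\varepsilon)=\xi\varepsilon\Big(1-\frac\varepsilon P\Big)+\xi\frac{(P-\varepsilon)^2}P.$$

For $\frac15\le P\le\frac12$, (4) gives $1+t=3/(1+P)$. The identity
$$8(1-P)(1+P)^2-9=(1-2P)(4P^2+6P-1)$$
shows that $(1+t)^2\le8(1-P)$. Since $D\ge c_{11}^2/2=11532/1331$, it follows that
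$$G\ge\frac12\Big(1-\frac8D\Big)\ge\frac{442}{11532}>\frac{85}{2232}\ge\xi\varepsilon(1-2\varepsilon)\ge\xi\varepsilon\Big(1-\frac\varepsilon P\Big).$$
Here we used that $\xi\varepsilon(1-2\varepsilon)$ increases on $(0,\frac1{12}]$ and equals $85/2232$ at $\varepsilon=\frac1{12}$. ∎

### E. Modes of the biweight kernel

**Lemma 5.** *Suppose that all distances within clusters are less than $R$, and that all distances between measurements of different clusters are at least $\sqrt2R$. Then $w(r)=(R^2-r^2)_+$ resolves the data set.*

*Proof.* Translate a mode to the origin. The sums below run over the active measurements, for which $w_n=R^2-\|y_n\|^2>0$. Put $W=\sum\alpha_nw_n$ and $S=\sum\alpha_nw_n^2$. As in (5),
$$\sum\alpha_nw_ny_n=0,\qquad2\sum\alpha_ny_ny_n^{\mathrm T}\preceq WI_d.$$

Suppose that at least two clusters are active, and let $C$ be one of them. Let $p$ and $q$ in $(0,1)$ be its shares of $W$ and $S$, and put $v=\sum_{n\in C}\alpha_nw_ny_n$. For active $n\in C$ and $l\notin C$, the distance assumption gives $y_n\cdot y_l\le-(w_n+w_l)/2$. Hence
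$$\|v\|^2=-v\cdot\sum_{l\notin C}\alpha_lw_ly_l\ \ge\ \frac{SW}2\big(q(1-p)+p(1-q)\big)\ \ge\ \frac{SW}2\min(q,1-q).$$
We also have $v=\sum_n\alpha_nw_n(\mathbf 1_{n\in C}-q)\,y_n$. The Cauchy–Schwarz inequality in the direction of $v$ gives $\|v\|^2\le\frac{SW}2q(1-q)$. These two bounds are incompatible. Every mode therefore has a single active cluster and lies in its convex hull.

Let $x=\sum_{n\in C}\nu_ny_n$ be a point of the hull of a cluster $C$. All of $C$ is active at $x$. A measurement $y$ of another cluster is strictly out of range, because
$$\|x-y\|^2=\sum_n\nu_n\|y_n-y\|^2-\frac12\sum_{n,l}\nu_n\nu_l\|y_n-y_l\|^2>R^2.$$
The other clusters thus contribute a constant to $J$ near the hull. A global minimizer of the cost of $C$ alone is therefore a mode of $J$.

Near the hull, $J$ equals $-\frac14\sum_{n\in C}\alpha_n(R^2-\|y_n-x\|^2)^2$ plus a constant. Its second derivative in a unit direction $e$ is
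$$\sum_{n\in C}\alpha_n\big(R^2-\|y_n-x\|^2-2((y_n-x)\cdot e)^2\big),$$
which is concave in $x$. If the hull contained two modes, $J$ would be convex on the segment that joins them, and hence constant on it. This is impossible for a polynomial of degree four along that segment. ∎
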